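# The Short-Horizon Bias of Amortized Proximal Optimization on Noisy Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized Proximal Optimization (APO) tunes an optimizer by minimizing the loss on the current mini-batch plus a proximal penalty with weight $\lambda\ge0$. It has been reported to avoid short-horizon bias on noisy quadratics. We determine when this is true. We assume that the meta-objective is minimized exactly and that each update applies a polynomial in the Hessian, of degree less than $k$, to the current stochastic gradient; SGD is the case $k=1$. Consider quadratics of unrestricted dimension with smoothness $L$, initial distance $R$ and additive Gaussian gradient noise of size $\sigma\le LR$. Up to logarithmic factors, the best worst-case loss of APO after $T$ batches is

$$\frac{LR^2}{k^2T^2}+\frac{\sigma R}{\sqrt T}+\min\Big\{\frac{LR^2}{k^2T},\ \sqrt{\frac{L\sigma R^3}{k^2T}}\Big\}.$$

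The lower bound holds even if $\lambda$ is chosen with knowledge of all future batches, and an online rule for $\lambda$ gives the upper bound. The last term makes APO polynomially worse than a fixed learning rate schedule at intermediate noise levels. On a high-dimensional, ill-conditioned extension of APO's own benchmark, SGD tuned by APO needs quadratically more iterations than SGD with a fixed schedule.

## 1 Introduction

A good learning rate schedule can matter as much as the choice of optimizer, and many methods try to find one during training (Schraudolph, 1999; Baydin et al., 2017). Most of them judge a learning rate by its immediate effect on the loss. Wu et al. (2018) showed that this can be very misleading even on a noisy quadratic, an effect they called *short-horizon bias*.

APO (Anonymous; see also Bae et al., 2022) is designed around this difficulty. It looks one step ahead, but it scores the step on the same mini-batch that produced the gradient, and it restrains the step with a proximal penalty. Appendix F of the APO paper compares an optimized schedule for the penalty weight $\lambda\ge 0$ with an optimized learning rate schedule on one noisy quadratic. The final losses are 4.69 and 3.3, and the paper concludes that APO is free of short-horizon bias.

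We ask how close the two can be in general. We study APO with an exactly minimized meta-objective, on quadratics with additive Gaussian noise, for SGD and its polynomially preconditioned variants. Our starting point is that APO never moves past the minimum of the batch loss along its update direction. A long step magnifies the gradient noise, so APO can take one only when the remaining loss is large enough to pay for it. A fixed schedule may instead take the step and remove the noise afterwards.

We turn this observation into a lower bound for every choice of $\lambda$ (Theorem 1), and match the bound up to logarithms (Theorem 2). For SGD with $L=R=1$ and $\sigma=T^{-s}$, $s\ge0$, the worst-case rate of APO is polynomially worse than that of fixed schedules **exactly when $1/2<s<3$**.

We also examine the benchmark of Appendix F, keeping its evenly spaced spectrum, its noise model and its starting point $a\mathbf 1$, while letting the dimension and condition number grow. To reach the noise level, a fixed schedule takes $O(\sqrt a)$ iterations and optimally tuned APO takes $\Theta(a)$ (Theorem 3).

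## 2 APO on Noisy Quadratics

Write $\|v\|_H^2=v^\top Hv$. The objective, the loss on batch $t$, and the stochastic gradient are

$$f(x)=\tfrac12\|x\|_H^2,\qquad f_t(x)=\tfrac12\|x-c_t\|_H^2,\qquad g_t=H(x_t-c_t),$$

where the $c_t$ are i.i.d. centered Gaussian vectors, possibly degenerate. The gradient noise is $\xi_t=Hc_t$. The class $\mathcal Q(L,R,\sigma)$ contains all instances, in any finite dimension, with

$$0\prec H\preceq LI,\qquad \|x_0\|\le R,\qquad \mathbb E\|\xi_t\|^2\le\sigma^2 .$$

Throughout, $C$ is an absolute constant that may change between occurrences, and $\lesssim$ and $\gtrsim$ hide such constants.

### 2.1 The base optimizer

We consider updates $x_{t+1}=x_t+v_t$ with

$$v_t=-q_t(H)g_t,\qquad q_t\text{ a real polynomial of degree less than }k. \tag{A1}$$

For $k=1$ this is SGD. Larger $k$ covers $k$ unrolled gradient steps on the current batch, each with its own learning rate. It also covers $k$ conjugate gradient iterations, started at zero, on a damped Newton system. It does not cover RMSprop, K-FAC, or momentum carried from one batch to the next.

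### 2.2 The proximal objective

APO selects the hyperparameters $\phi$ of the update by minimizing

$$f_t(x_t+v(\phi))+\lambda_t\mathcal D(x_t+v(\phi),x_t),\qquad \lambda_t\ge0. \tag{1}$$

Suppose that $\phi$ includes a global learning rate scaling the whole update, and that $\mathcal D(x+sv,x)$ is nondecreasing in $s\ge0$. Squared distances in weight space and, for linear models, in output space have this property. A minimizer of (1) then satisfies $f_t(x_t+v_t)\le f_t(x_t+sv_t)$ for $s\in[0,1]$. Differentiating at $s=1$ gives

$$\langle g_t,v_t\rangle+\|v_t\|_H^2\le0. \tag{A2}$$

We call any sequence satisfying (A1) and (A2) an *APO run of degree $k$*. The definition puts no limit on the information used to choose the steps. It also admits inexact meta-optimization, provided that the step does not overshoot.

Conversely, take $v_t=-\eta Mg_t$ with $M\succ0$, and $\mathcal D=\frac12\|v\|^2$. For $g_t\ne0$, the minimizer of (1) is

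$$\eta=\frac{\langle g_t,Mg_t\rangle}{\|Mg_t\|_H^2+\lambda_t\|Mg_t\|^2}. \tag{2}$$

As $\lambda_t$ ranges over $[0,\infty]$, this produces every learning rate that (A2) allows. The value $\lambda_t=\infty$ is the null step.

## 3 Analysis of Optimally Tuned APO

Let $T\ge2$, $k\ge1$ and $0\le\sigma\le LR$. Put $L_k=L/k^2$ and

$$\rho=\frac{L_kR^2}{T^2}+\frac{\sigma R}{\sqrt T}+\min\Big\{\frac{L_kR^2}{T},\ \sqrt{\frac{L_k\sigma R^3}{T}}\Big\}. \tag{3}$$

### 3.1 A lower bound

**Theorem 1.** *There is an instance in $\mathcal Q(L,R,\sigma)$ on which the following holds with probability at least $0.9$. For every APO run of degree $k$, every convex combination $\bar x$ of $x_0,\dots,x_T$ satisfies $f(\bar x)\ge\rho/C$.*

One event serves for all runs. The bound therefore survives choosing $\lambda_t$ and $\mathcal D$ with knowledge of the instance and of all future noise. It also survives averaging the iterates.

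The first two terms of (3) are the familiar costs of optimization and estimation. Our proofs for them use only (A1), so they apply to all learning rate schedules. The third term comes from (A2). When $\sigma\le L_kR/T$, it equals the estimation term with $\sigma$ inflated to the geometric mean $\sqrt{\sigma L_kR}$. Looking $k$ steps ahead on the same batch only replaces $L$ by $L/k^2$, so no fixed look-ahead of this kind changes the exponents.

### 3.2 A matching rule for λ

**Theorem 2.** *There are a fixed preconditioner $M$, polynomial in $H$ of degree less than $k$, and a rule for $\lambda_t\in[0,\infty]$ such that the update (2) satisfies*

$$\mathbb E f(x_T)\le C\rho\,\log^C(2T)$$

*on every instance in $\mathcal Q(L,R,\sigma)$. The rule uses only $L,R,\sigma,T,k$ and the current and earlier batches. For $k=1$, $M=I$.*

The rule follows a prescribed list of learning rates and halts at the first one that would overshoot. The list nests Chebyshev steps inside repeated phases of warm-up and decay, so that an overshoot can occur only after the gradient has become small.

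### 3.3 The size of the bias

To measure the bias, we compare with a schedule that is free to violate (A2).

**Proposition 1.** *With the same $M$, some deterministic learning rate schedule, depending only on $L,R,\sigma,T,k$, achieves on all of $\mathcal Q(L,R,\sigma)$*

$$\mathbb Ef(x_T)\lesssim\frac{L_kR^2}{T^2}+\frac{\sigma R}{\sqrt T}+\frac{(L_k\sigma^2R^4)^{1/3}}{T^{2/3}}.$$

Table 1 shows the resulting exponents. In the first and last columns, no schedule improves on APO by more than logarithmic factors. For every $s\in(1/2,3)$ the gap is polynomial. On $[1/2,1]$, reducing the noise does not improve APO's exponent at all.

| $s$ | $[0,\frac12]$ | $[\frac12,1]$ | $[1,2]$ | $[2,3]$ | $[3,\infty)$ |
|---|---|---|---|---|---|
| APO (optimal) | $\frac12+s$ | $1$ | $\frac{1+s}2$ | $\frac{1+s}2$ | $2$ |
| Fixed schedule (attained) | $\frac12+s$ | $\frac{2(1+s)}3$ | $\frac{2(1+s)}3$ | $2$ | $2$ |

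Table 1: The exponent $e$ in the worst-case loss $L_kR^2T^{-e}$ when $\sigma=L_kR\,T^{-s}$. Larger is better.

Reusing the mini-batch does have a provable benefit. Suppose that (1) were evaluated on the true loss $f$.

**Proposition 2.** *Let $k=1$. On some instance in $\mathcal Q(L,R,\sigma)$, with probability at least $0.9$, every sequence satisfying (A1) and $\langle\nabla f(x_t),v_t\rangle+\|v_t\|_H^2\le0$ has $f(x_T)\gtrsim(L\sigma^2R^4/T)^{1/3}$.*

This corresponds to the exponent $(1+2s)/3$, which is worse than APO's for every $s\in[0,1)$.

## 4 Related Work

Wu et al. (2018), building on Schaul et al. (2013), derived the greedy hyperparameters for noisy quadratics and compared them with numerically optimized schedules. The evidence that APO escapes the resulting bias is experimental. Condition (A2) is the Armijo condition with constant $1/2$, so Theorem 1 also applies to the corresponding stochastic line search (Vaswani et al., 2019). Vaswani et al. (2022) showed that such line searches can miss the minimizer when batches have different curvatures. That mechanism is absent here, since all batches share one Hessian.

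With momentum across batches, the rate $LR^2/T^2+\sigma R/\sqrt T$ is attainable and optimal (Lan, 2012). The first term in our lower bound is the classical Krylov bound (Nemirovsky, 1992). To our knowledge, the third term and its tightness are new.

Recent lower bounds for acceleration by step sizes concern noiseless gradient descent with predetermined schedules on general convex functions (Ma & Chen, 2026; Jeong & Hong, 2026; Tsai et al., 2026). Tsai et al. also combine a polynomial argument for quadratics with a separate obstacle to long steps. In our setting the obstacle is noise, the objective is quadratic, and the steps may be chosen in hindsight.

Chebyshev learning rates go back to Young (1953). The stable ordering in Lemma 4 is that of Lebedev & Finogenov (1971), whose partial products were analyzed by Agarwal et al. (2021). The trade-off between prescribed long steps and noise on quadratics is studied in *The sample cost of long gradient steps* (2027), and geometric decay by Ge et al. (2019). Our fixed schedules use these ideas and serve as baselines. Theorem 2 requires more, because every intermediate step must satisfy (A2).

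## 5 The Noisy Quadratic Benchmark

The instance behind Theorem 1 is built for the purpose, so we now turn to the one in Appendix F of the APO paper. It has 1000 evenly spaced eigenvalues in $[0.01,1]$, noise $c_t\sim\mathcal N(0,H^{-1})$, and $x_0=100\cdot\mathbf 1$. We extend it to the family

$$H=\operatorname{diag}(1/d,2/d,\dots,1),\qquad c_t\sim\mathcal N(0,H^{-1}),\qquad x_0=a\mathbf 1, \tag{4}$$

with SGD, $v_t=-\eta_tg_t$, as the base optimizer.

**Theorem 3.** *Consider (4) with $T\ge12$.*

*(a) Suppose that $d\ge CT^2$ and $C\sqrt T\le a\le T^{3/2}$. With probability at least $0.9$, every APO run of degree 1 satisfies*

$$\sum_{t<T}\eta_t\le350\,T\qquad\text{and}\qquad\min_{t\le T}f(x_t)\gtrsim\frac{d\,a^2}{T^2}.$$

*(b) A schedule depending only on $T$ achieves, for all $a$ and $d$,*

$$\mathbb Ef(x_T)\lesssim d\Big(\frac{a^2}{T^4}+\frac{\log T}{T}\Big).$$

*(c) The APO run with $\eta_t=1$ achieves $\mathbb Ef(x_T)\le\frac d2(a^2/T^2+1)$.*

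Take the target loss to be $d$, twice the expected loss of a single batch minimizer. For large $a$ and $d\ge Ca^2$, APO needs $\Theta(a)$ iterations to reach it, while the schedule needs $O(\sqrt a)$. At a common horizon with $a=T^{3/2}$, the two losses differ by a factor $\Omega(T^2/\log T)$.

This is consistent with the reported experiment. There the horizon, 300, exceeds the condition number, 100, so steps of constant size make progress in every direction.

## 6 Conclusions

For exactly minimized APO with updates of the form (A1), we found the optimal worst-case rate on Gaussian noisy quadratics up to logarithms. Scoring a step on its own mini-batch removes short-horizon bias when the noise is large. At intermediate noise levels a polynomial bias remains, and no choice of $\lambda$ removes it. We have not determined whether the logarithms are necessary, or whether a predetermined schedule for $\lambda$ attains (3).

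## References

N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. *ICML*, 2021.

Anonymous. Online hyperparameter adaptation via amortized proximal optimization. Manuscript under double-blind review.

J. Bae, P. Vicol, J. Z. HaoChen, and R. Grosse. Amortized proximal optimization. *NeurIPS*, 2022.

A. G. Baydin, R. Cornish, D. Martinez Rubio, M. Schmidt, and F. Wood. Online learning rate adaptation with hypergradient descent. arXiv:1703.04782, 2017.

R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.

Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.

V. I. Lebedev and S. A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Computational Mathematics and Mathematical Physics*, 11, 1971.

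J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

A. S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.

T. Schaul, S. Zhang, and Y. LeCun. No more pesky learning rates. *ICML*, 2013.

N. N. Schraudolph. Local gain adaptation in stochastic gradient descent. *ICANN*, 1999.

*The sample cost of long gradient steps.* arXiv:2612.50733, 2027.

C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.

S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, and S. Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. *NeurIPS*, 2019.

S. Vaswani, B. Dubois-Taine, and R. Babanezhad. Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent. *ICML*, 2022.

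Y. Wu, M. Ren, R. Liao, and R. Grosse. Understanding short-horizon bias in stochastic meta-optimization. *ICLR*, 2018.

D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32, 1953.

## A Proof of Theorem 1

We need three lemmas. The first charges each step to the loss.

**Lemma 1.** *Under (A2),*

$$f(x_{t+1})-f(x_t)\le\tfrac14\langle g_t,v_t\rangle+\|c_t\|_H^2\le-\tfrac14\|v_t\|_H^2+\|c_t\|_H^2.$$

*Proof.* The left side equals $\langle g_t,v_t\rangle+\langle Hc_t,v_t\rangle+\frac12\|v_t\|_H^2$. Use $\langle Hc_t,v_t\rangle\le\|c_t\|_H^2+\frac14\|v_t\|_H^2$, and then (A2). ∎

**Lemma 2.** *Let $h_j=1+j^2$. Every real polynomial $q$ of degree less than $k$ satisfies*

$$\max_{z\in\mathbb C,\,|z|\le1}|q(z)|^2\le C\sum_{j=0}^{k-1}q(h_j)^2.$$

*Proof.* Let $n=k-1$, and let $\ell_j$ be the Lagrange basis for $h_0,\dots,h_n$. For $|z|\le1$ we have $|z-h_i|\le2+i^2$. Since $\prod_{i\ge1}(1+2/i^2)<27$, we get $|\ell_0(z)|\le27$ and, for $j\ge1$,

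$$|\ell_j(z)|\le\frac{54}{j^2}\prod_{\substack{1\le i\le n\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{54}{j^2}\cdot\frac{2(n!)^2}{(n-j)!\,(n+j)!}\le\frac{108}{j^2}.$$

Apply Cauchy–Schwarz to $q=\sum_jq(h_j)\ell_j$. ∎

**Lemma 3.** *Let $q_s$ be finitely many real polynomials, $\alpha_s=\max_{|z|\le1}|q_s(z)|$, and $P(z)=\prod_s(1-zq_s(z))$. If $0<u\le1$ and $|P|\le e^K$ on the circle $|z|=u$, then*

$$\sum_sq_s(0)\le\frac{2K}u+5u\sum_s\alpha_s^2.$$

*Proof.* Put $p_s(z)=1-zq_s(z)$ and

$$I_s=\frac1{2\pi}\int_0^{2\pi}(1-\cos\varphi)\log|p_s(ue^{i\varphi})|\,d\varphi.$$

The weight is nonnegative with mean one, so $\sum_sI_s\le K$.

If $u\alpha_s<1$, then $\log p_s(z)=-q_s(0)z+\cdots$ is analytic on the closed disc of radius $u$. Termwise integration gives $I_s=uq_s(0)/2$.

If $u\alpha_s\ge1$, Jensen's formula shows that $\log|p_s|$ has nonnegative mean on the circle. The mean of its negative part is therefore at most the mean of its positive part, which is at most $u\alpha_s$. Hence $I_s\ge-2u\alpha_s$.

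In both cases $uq_s(0)/2\le I_s+\frac52u^2\alpha_s^2$. Sum over $s$. ∎

*Proof of Theorem 1.* Rescale so that $R=L_k=1$. Eigenvalues may then lie anywhere in $(0,k^2]$, and $\sigma\le k^2$. It suffices to give an instance for the largest term of (3). We use direct sums of two kinds of block, and of single noiseless coordinates.

A *noise block* $(h,\varsigma^2)$ has $n$ coordinates with eigenvalue $h$, starts at zero, and has gradient noise $\mathcal N(0,\varsigma^2I/n)$. As $n\to\infty$, the Gram matrix of its $T$ noise vectors tends in probability to $\varsigma^2I$. Choose $n$ so that, with probability at least $0.9$, this matrix has spectrum in $[\varsigma^2/2,2\varsigma^2]$ in every noise block. We work on this event. Within a block, $g_t$ is $-\xi_t$ plus a linear combination of earlier noise vectors. Thus, whatever the steps,

$$\|g_t\|^2\ge\varsigma^2/2\quad\text{and}\quad\|\xi_t\|^2\le2\varsigma^2\qquad\text{within the block.} \tag{5}$$

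A *probe block* $(\varepsilon,u)$, with $0<\varepsilon\le\frac12$ and $u\ge0$, is noiseless. Its eigenvalues $y_0,\dots,y_{kT}$ are the extremal points of the Chebyshev polynomial of degree $kT$ on $[\varepsilon,k^2]$. With $\ell_i$ their Lagrange basis, set

$$\Gamma=\sum_i|\ell_i(-u)|,\qquad\nu_i=|\ell_i(-u)|/\Gamma,\qquad x_{0,i}^2=\frac{\varepsilon\nu_i}{2y_i}.$$

The block has initial squared norm at most $\frac12$ and initial loss $\varepsilon/4$. The signs of $\ell_i(-u)$ alternate, so $\Gamma$ is the absolute value of the Chebyshev polynomial at $-u$. Since $\operatorname{arcosh}(1+2y)\le2\sqrt y$,

$$\log\Gamma\le2kT\sqrt{\frac{u+\varepsilon}{k^2-\varepsilon}}\le3T\sqrt{u+\varepsilon}.$$

If the block is in state $P(H)x_0$ with $\deg P\le kT$, its loss is $F=\frac\varepsilon4\sum_i\nu_iP(y_i)^2$. The nodes are positive, so $|\ell_i(z)|\le|\ell_i(-u)|$ for $|z|\le u$. Interpolation and Cauchy–Schwarz give

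$$\max_{|z|\le u}|P(z)|\le e^{3T\sqrt{u+\varepsilon}}\sqrt{4F/\varepsilon}. \tag{6}$$

**The first term.** Use the probe block $(T^{-2},0)$. Here $\bar x=P(H)x_0$ with $\deg P\le kT$ and $P(0)=1$, so (6) gives $f(\bar x)\gtrsim T^{-2}$.

**The second term.** Let $h=\sigma/\sqrt T$. Use a noise block $(h,\sigma^2)$ and one noiseless coordinate with eigenvalue $h$ and initial value 1. Since $H=hI$, we have $\bar x=\pi_0x_0+\sum_tw_tc_t$ with $\pi_0+\sum_tw_t=1$. Therefore

$$\|\bar x\|^2\ge\pi_0^2+\frac T2\sum_tw_t^2\ge\pi_0^2+\frac{(1-\pi_0)^2}2\ge\frac13,$$

and $f(\bar x)\ge h/6$.

**The third term.** We may assume $T^{-3}\le\sigma\le T^{-1}$. For smaller $\sigma$ the first term is larger, and for larger $\sigma$ we use the instance for $1/T$. Put

$$\varepsilon=\sqrt{\sigma/T},\qquad u=\varepsilon^2T^2.$$

Then $\varepsilon\le1/T$, $\ \varepsilon\le u\le1$, $\ \sigma^2=\varepsilon^2u$ and $T\sigma^2\le\varepsilon$. The instance consists of:

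- the probe block $(\varepsilon,u)$;
- noise blocks $(h_j,\sigma^2/(3h_j))$ for $0\le j<k$, where $h_j=1+j^2\le k^2$;
- one noiseless *slow coordinate*, with initial value $1/\sqrt2$ and eigenvalue $h_*=\gamma\varepsilon$, for a constant $\gamma\in(0,1]$ fixed below.

It belongs to the class because $\sum_j1/h_j\le3$. We have $f(x_0)\le\varepsilon/2$, and (5) gives $\|c_t\|_H^2\le2\sigma^2$. By Lemma 1, for all $t\le T$,

$$f(x_t)+\tfrac14\sum_{s<t}\|v_s\|_H^2\le\tfrac52\varepsilon. \tag{7}$$

Let $\alpha_s=\max_{|z|\le1}|q_s(z)|$. By (5) and Lemma 2,

$$\|v_s\|_H^2\ge\frac{\sigma^2}6\sum_jq_s(h_j)^2\gtrsim\sigma^2\alpha_s^2.$$

Consequently, with $C$ independent of $\gamma$,

$$Q:=\sum_{s<T}\alpha_s^2\le\frac{C}{\varepsilon u}\le\frac C{\varepsilon^2}. \tag{8}$$

Fix $t\le T$ and let $P(z)=\prod_{s<t}(1-zq_s(z))$. By (6) and (7), on $|z|=u$,

$$\log|P|\le3T\sqrt{2u}+\tfrac12\log10\le6u/\varepsilon,$$

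because $T\sqrt u=u/\varepsilon\ge1$. Lemma 3 and (8) now give $\sum_{s<t}q_s(0)\le C/\varepsilon$.

By (8), we can fix $\gamma$ so that $h_*\alpha_s\le\frac12$ for all $s$. The Schwarz lemma gives $|q_s(h_*)-q_s(0)|\le2\alpha_sh_*$, and $\log(1-y)\ge-y-y^2$ for $|y|\le\frac12$. Thus $P(h_*)>0$ and

$$\log P(h_*)\ge-h_*\sum_{s<t}q_s(0)-h_*^2\sum_{s<t}(2\alpha_s+\alpha_s^2)\ge-C-\varepsilon^2(T+2Q)\ge-C.$$

The slow coordinate therefore stays above a positive absolute constant at every iterate, and hence at $\bar x$. It follows that $f(\bar x)\gtrsim\varepsilon$. ∎

## B Proof of Theorem 2

For a deterministic list of learning rates, let $P(h)=\prod(1-\eta h)$ be its *product*. Define its *noise gain* $N(h)$ by starting at zero and applying, for each step,

$$N\leftarrow(1-\eta h)^2N+(\eta h)^2. \tag{9}$$

Under SGD, an eigencoordinate with eigenvalue $h$ and gradient noise variance $\varsigma^2$ ends with expected loss

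$$\tfrac12hP(h)^2\,\mathbb Ex_0^2+\tfrac12\varsigma^2N(h)/h. \tag{10}$$

Induction on (9) shows that

$$0\le\eta h\le\beta\le1\text{ for all steps}\quad\Longrightarrow\quad N(h)\le\beta. \tag{11}$$

A *window* is a consecutive sublist. Juxtaposition of lists means concatenation, and powers mean repetition.

**Lemma 4.** *For each $b=2^w$, $w\ge0$, there is a list $W_b$ of $b$ positive steps, with product $p_b$, such that for $h\in(0,1]$:*

1. *the largest step lies in $[b^2/3,b^2]$, and the steps sum to at most $2b^2$;*
2. *$p_b(h)^2\le\min\{(4b^2h)^{-1},(1+b^2h/2)^{-1}\}$;*
3. *in absolute value, the product of any suffix is at most $1$, and the product of any window is at most $b^4$.*

*Proof.* Write $h=\sin^2(\theta/2)$. For $\varphi\in(0,\pi)$ define

$$U_0(\varphi)=\Big(\frac2{1-\cos\varphi}\Big),\qquad U_{j+1}(\varphi)=U_j(\varphi/2)\,U_j(\pi-\varphi/2).$$

By the double-angle formula, $U_j(\varphi)$ has product $(\cos2^j\theta-\cos\varphi)/(1-\cos\varphi)$. This is bounded in absolute value by $\pi^2/\varphi^2$, and by 1 if $\varphi\ge\pi/2$. The second half of the recursion always has angle at least $\pi/2$. By induction, every proper suffix is therefore bounded by 1.

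Every window of $U_j(\varphi)$ is bounded by $16^j\pi^2/\varphi^2$, again by induction. A window inside the first half of $U_{j+1}(\varphi)$ is bounded by $4\cdot16^j\pi^2/\varphi^2$. Any other window consists of a possibly empty suffix of the first half, bounded by $4\pi^2/\varphi^2$, and a window of the second half, bounded by $4\cdot16^j$.

Set $W_b=(1)\,U_0(\pi/2)\cdots U_{w-1}(\pi/2)$. Part 3 follows, and

$$p_b(h)=\cos^2(\theta/2)\prod_{j<w}\cos2^j\theta=\frac{\cos(\theta/2)\sin b\theta}{2b\sqrt h}.$$

The steps are the reciprocal roots, namely $1/\sin^2(\pi i/2b)\le b^2/i^2$ for $1\le i\le b$. The largest is at least $4b^2/\pi^2$. This gives part 1 and the first bound in part 2. The second bound follows from the first if $b^2h\ge1$. Otherwise every factor lies in $[0,1]$, and $p_b^2\le e^{-2b^2h/3}$ suffices. ∎

### B.1 Reduction to SGD

Take $L=1$. If $\sigma>R/k^2$, replace $k$ by the largest $k'$ with $\sigma\le R/k'^2$. Then $R/k'^2\le4\sigma$, so for $k'$ both (3) and the bound in Proposition 1 are $O(\sigma R/\sqrt T)$. We may thus assume $\sigma\le R/k^2$.

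For $k\ge2$, let $b$ be the largest power of two with $2b\le k$. Define

$$M=\mu(H),\qquad\mu(h)=\frac{1-p_b(h)^2}{4b^2h}.$$

This is a polynomial of degree less than $k$. Part 1 of Lemma 4 gives $\mu\le1$ when $b^2h\le1$, and the same bound is immediate otherwise. Part 2 gives $\mu>0$ and $p_b^2/\mu\le8$.

In the variable $\tilde x=M^{-1/2}x$, the update $-\eta Mg_t$ is SGD with Hessian $MH\preceq\tilde LI$, where $\tilde L=1/(4b^2)\in[k^{-2},4k^{-2}]$. The noise variance is at most $\sigma^2$, and the loss and (A2) are unchanged. Take one step of size $1/\tilde L$, which always satisfies (A2). It multiplies the mean by $p_b(H)^2$, so

$$\mathbb E\|\tilde x_1\|^2\le8R^2+\sigma^2/\tilde L^2\le9R^2.$$

For both Theorem 2 and Proposition 1, it therefore suffices to treat $k=L=1$ with a Gaussian starting point, independent of later noise, satisfying $\mathbb E\|x_0\|^2\le1$.

### B.2 A nested schedule

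Let $\tilde O$ hide powers of $\log(2T)$. It suffices to reach expected loss $\tilde O(\rho)$ in $\tilde O(T)$ steps. Indeed, we can then shrink $T$ by a polylogarithmic factor and pad with null steps; for bounded $T$, null steps alone suffice. By (2), we need only specify learning rates that obey (A2).

A constant step $\eta\le1$ always obeys (A2). By (10) and (11), it gives

$$\mathbb Ef(x_T)\le\frac1{\eta T}+\eta\sigma^2. \tag{12}$$

With $\eta=\min\{1,1/(\sigma\sqrt T)\}$, this settles $\sigma\ge1/T$. Since $\sigma$ is only an upper bound on the noise, we may now assume $T^{-3}\le\sigma\le T^{-1}$.

Put $\varepsilon=\sqrt{\sigma/T}$, and let $\tau=4^r$ be the largest power of four not exceeding $1/(\sigma T)$. Then

$$1\le\tau\le1/\varepsilon\le T^2,\qquad\tau\sigma^2\le\varepsilon^2,\qquad\frac1{T\sqrt\tau}\le2\varepsilon. \tag{13}$$

Set

$$w=\lfloor r/8\rfloor+1,\quad b=2^w,\quad\delta=\delta_0T^{-6},\quad m=\lceil12\log(1/\delta)\rceil,\quad\Lambda=7wmb^{13}.$$

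Since $b^{15}\le2^{15}\tau$, we have $b^2\Lambda=\tilde O(\tau)$. A small enough absolute constant $\delta_0$ ensures $\delta\le\sigma^2$ and $\max\{\Lambda,3\tau^2\}\le1/\delta$.

We define *sweeps* $S_j$ and *blocks* $B_i$ together. For $j<0$, $S_j$ is empty. To form $B_i$ for $i\ge0$, multiply the steps of $W_b$ by $4^{i-w}/2$ and give them *rank* $i$. Then insert a copy of $S_{i-w}$ before each of them and after the last. Inserted steps keep their own ranks. Finally, for $j\ge0$, let

$$S_j=B_0^mB_1^m\cdots B_j^m\;B_j^m\cdots B_1^mB_0^m.$$

The largest step of rank $i$ lies in $[4^i/6,4^i/2]$. For $j\le r$, the lengths satisfy

$$|S_j|+1\le4mb(r+1)(|S_{j-w}|+1).$$

Since $r-8w<0$, we get $|S_r|=\tilde O(b^8)=\tilde O(\sqrt\tau)$.

The full list is $S_r^n$ with $n=\lceil T/\sqrt\tau\rceil$, and has length $T'=\tilde O(T)$. Our rule follows this list until a step would violate (A2), and takes null steps from then on. In the rest of this appendix, $x_t$ and $g_t$ denote the Gaussian process that follows the entire list without stopping.

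Fix an eigencoordinate with eigenvalue $h$ and noise variance $\varsigma^2$. Put

$$\omega=\varsigma^2+\delta\,\mathbb Ex_0^2,\qquad V_t=\mathbb E(hx_t)^2/\omega.$$

Coordinates with $\omega=0$ vanish identically and can be ignored. The weights $\omega$ sum to at most $2\sigma^2$, and

$$V_0\le1/\delta,\qquad V_{t+1}\le(1-\eta_th)^2V_t+(\eta_th)^2.$$

Let $J\ge0$ satisfy $\frac14<4^Jh\le1$. Call a rank $i$ *low* if $i\le J$, *middle* if $J<i\le J+w$, and *high* otherwise. Low steps have $\eta h\le\frac12$, and middle steps have $\eta h\le b^2$.

**Lemma 5.** *Let $J\le j\le r$, and suppose that $S_j$ is entered with $V\le1/\delta$. Then $V\le2$ at its end and before each of its high steps, and $V\le\Lambda$ before each of its middle steps.*

*Proof.* We use induction on $j$. Group the outermost blocks of $S_j$ into maximal stretches of low, middle and high rank. The first and last stretches are low.

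*Low stretches.* A low step multiplies $(V-1)_+$ by at most $(1-\eta h)^2$. The block $B_J$ contains a step with $\eta h\ge1/24$. Hence a low stretch multiplies $(V-1)_+$ by at most $e^{-m/12}\le\delta$, and takes $V\le1/\delta$ to $V\le2$.

*Middle stretches.* Suppose such a stretch is entered with $V\le2$. It has at most $2wm$ blocks, and all its inserted steps are low. Its middle steps form a concatenation of copies of $W_b$, evaluated at points $4^{i-w}h/2\le1$. By part 3 of Lemma 4, every window of the stretch has product at most $b^4$ in absolute value.

There are at most $2wmb$ middle steps, and each adds at most $b^4$ to $V$. By (11), each run of consecutive low steps adds at most 1. Throughout the stretch, therefore,

$$V\le b^8\big(3+2wmb(b^4+1)\big)\le\Lambda.$$

*High stretches.* Such a stretch consists of sweeps $S_{i-w}$ with $J<i-w<j$, and of single high steps, each immediately preceded and followed by such a sweep. By induction, each sweep takes $V\le1/\delta$ to $V\le2$ and satisfies the claim internally. Each high step takes $V\le2$ to $V\le3\tau^2\le1/\delta$. The stretch thus ends with $V\le2$.

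Every middle stretch follows a low or high one, and $\Lambda\le1/\delta$. All the entry conditions therefore hold. ∎

### B.3 Completing the proof

Define

$$Z_t=\eta_t\sum_{i:\ \eta_th_i>1/2}h_i\,g_{t,i}^2,$$

where $i$ indexes eigencoordinates. For each coordinate in this sum, step $t$ is middle or high, and $\mathbb Eg_{t,i}^2\le(V_t+1)\omega$. Lemma 5 and (13) give

$$\mathbb EZ_t\le2\sigma^2\max\{3\tau,\ b^2(\Lambda+1)\}=\tilde O(\varepsilon^2).$$

If step $t$ violates (A2), then

$$\|g_t\|^2<\eta_t\|g_t\|_H^2\le\tfrac12\|g_t\|^2+Z_t,$$

and so $\|Hx_t\|^2\le4Z_t+2\|\xi_t\|^2$.

Let $x_t^-$ be the component of $x_t$ on eigenvalues at most $1/\tau$. All factors $1-\eta h$ lie in $[0,1]$ there, so

$$\mathbb E\|x_t^-\|^2\le1+T'\tau^2\sigma^2=\tilde O(1).$$

Also,

$$2f(x_t)\le\tau\|Hx_t\|^2+\|Hx_t\|\,\|x_t^-\|\le\frac2\varepsilon\|Hx_t\|^2+\varepsilon\|x_t^-\|^2.$$

Each of $Z_t$, $\|\xi_t\|^2$ and $\|x_t^-\|^2$ is the squared norm of a Gaussian vector. For Gaussian vectors $Y_t$ with arbitrary dependence,

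$$\mathbb E\max_{t<T'}\|Y_t\|^2\lesssim\log(2T')\max_t\mathbb E\|Y_t\|^2.$$

This follows by separating the means and using $\mathbb E\exp(\|Y\|^2/(4\mathbb E\|Y\|^2))\le\sqrt2$ for centered $Y$. Hence the runs that stop contribute $\tilde O(\varepsilon)$ to the expected loss.

The runs that do not stop contribute at most $\mathbb Ef(x_{T'})$. By Lemma 5, eigenvalues above $1/\tau$ account for at most $2\tau\sigma^2$ of this. For the others, $P(h)^2\le e^{-n\tau h/3}$ and $N(h)\le\tau h$. By (10) and (13),

$$\mathbb Ef(x_{T'})\lesssim\frac1{n\tau}+\tau\sigma^2\lesssim\varepsilon.\qquad∎$$

## C Proofs of Propositions 1 and 2

**Lemma 6.** *For $b$ a power of two, the list $A_{b,n}=W_b^n\,W_{b/2}^3W_{b/4}^3\cdots W_1^3$ has length at most $(n+3)b$. On $(0,1]$ it satisfies*

$$P(h)^2\le(1+b^2h/2)^{-n},\qquad N(h)\lesssim\min\{1,b^2h\}.$$

*Proof.* The length bound is immediate, and the bound on $P$ follows from Lemma 4. If $b^2h\le1$, then (11) bounds $N$.

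Otherwise, consider the copies of $W_{b'}$ for a scale $b'$ with $y=b'^2h>1$. By Lemma 4, each adds at most $2y^2$ to $N$ and multiplies the earlier value by at most $\frac14$. Together they add at most $3y^2$. If $y>4$, the next three lists multiply this by at most $y^{-3}$, and later lists do not increase it. The values of $y$ form a geometric sequence with ratio 4, so the total is bounded by an absolute constant. By (11), the scales with $y\le1$ add at most 1. ∎

*Proof of Proposition 1.* Apply the reduction in B.1. Null steps handle $T<8$, and (12) handles $T\sigma^2\ge1$. Otherwise, let $b$ be the largest power of two not exceeding $\min\{T/8,(T\sigma^2)^{-1/3}\}$, and let $n=\lfloor T/b\rfloor-3\ge T/(2b)$. Run $A_{b,n}$ and pad with null steps. By (10) and Lemma 6,

$$\mathbb Ef(x_T)\lesssim\frac1{Tb}+b^2\sigma^2\lesssim T^{-2}+(\sigma/T)^{2/3}.\qquad∎$$

*Proof of Proposition 2.* Let $L=R=1$ and $\sigma>0$. Use a noise block $(1,\sigma^2)$ and one noiseless coordinate with initial value 1 and eigenvalue $\varepsilon=\frac12(\sigma^2/T)^{1/3}$. The hypothesis and (5) give

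$$f(x_t)-f(x_{t+1})\ge\tfrac12\|v_t\|_H^2\ge\tfrac14\eta_t^2\sigma^2.$$

Thus $\sum_t\eta_t^2\le2\varepsilon/\sigma^2$, and Cauchy–Schwarz gives $\varepsilon\sum_t|\eta_t|\le\frac12$. The noiseless coordinate stays at least $\frac12$, so $f(x_T)\ge\varepsilon/8$. ∎

## D Proof of Theorem 3

Write $h_i=i/d$ and $|x|_\theta^2=\sum_{i:h_i\le\theta}h_ix_i^2$. We first show that a step cannot move batch loss into the flat directions.

**Lemma 7.** *If $\eta_t\ge0$ and $f_t(x_{t+1})\le f_t(x_t)$, then $|x_{t+1}-c_t|_\theta\le|x_t-c_t|_\theta$ for every $\theta>0$.*

*Proof.* We have $x_{t+1}-c_t=(I-\eta_tH)(x_t-c_t)$. If $\eta_t\theta\le2$, no coordinate with $h_i\le\theta$ grows in absolute value. Otherwise, no coordinate with $h_i>\theta$ shrinks, while the total loss does not increase. ∎

*Proof of (a).* Let $\theta_0=1/(700T)$. With probability at least $0.9$, the following hold for all $t<T$ and all choices of steps:

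$$|c_t|_\theta^2\le2\theta d\quad\text{for all }\theta\ge\theta_0,\qquad\|g_t\|_H^2\ge d/32. \tag{14}$$

To see this, note that $H^{1/2}c_t$ is standard Gaussian. The first inequality follows from $\Pr(\chi_m^2>2m)\le e^{-m/8}$, by a union bound over $t$ and $m\ge\lfloor\theta_0d\rfloor$.

For the second, $x_t$ lies in the span of the vectors $H^jx_0$ and $H^jc_s$ with $0\le j\le t$ and $s<t$. This space does not depend on the steps, is independent of $c_t$, and has dimension at most $T^2\le d/4$. Moreover,

$$\|g_t\|_H^2\ge\tfrac14\sum_{i>d/2}h_i(x_{t,i}-c_{t,i})^2.$$

Given the earlier noise, the minimum of the last sum over that space is chi-squared with at least $d/4$ degrees of freedom. It is below $d/8$ with probability at most $e^{-d/64}$. The assumption $d\ge CT^2$ makes both union bounds small.

Fix an APO run on the event (14). Condition (A2) says that $0\le\eta_t\le\|g_t\|^2/\|g_t\|_H^2$, so Lemma 7 applies. For $\theta\ge1/T$, using $a\le T^{3/2}$,

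$$|x_t-c_t|_\theta\le|x_0|_\theta+2\sum_{s\le t}|c_s|_\theta\le a\theta\sqrt d+2T\sqrt{2\theta d}\le4T^{3/2}\theta\sqrt d. \tag{15}$$

Let $\Phi_t=f(x_t)/d+3T-2t$, so that $\Phi_t\ge T$. By Lemma 1 and (14),

$$\Phi_t-\Phi_{t+1}\ge\frac{\eta_t\|g_t\|^2}{4d}\ge\frac{\eta_t^2}{128}. \tag{16}$$

First consider the times with $\Phi_t\ge64T$. At these times,

$$\|x_t-c_t\|_H^2\ge f(x_t)-2d\ge d\,\Phi_t/2.$$

Take $\theta=\frac18\Phi_t^{1/2}T^{-3/2}\ge1/T$. By (15), eigenvalues up to $\theta$ contribute at most $d\,\Phi_t/4$ to the left side. Hence

$$\|g_t\|^2\ge\theta d\,\Phi_t/4=\frac d{32}(\Phi_t/T)^{3/2}.$$

By (16), the learning rates at these times sum to at most

$$128\,T^{3/2}\sum_t\frac{\Phi_t-\Phi_{t+1}}{\Phi_t^{3/2}}\le128\,T^{3/2}\int_T^\infty y^{-3/2}\,dy=256\,T.$$

At the remaining times, (16) gives $\sum\eta_t^2\le128\cdot64\,T$, so $\sum\eta_t\le91T$. Altogether, $\sum_{t<T}\eta_t\le350T$.

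On eigenvalues up to $\theta_0$, the product of every window now lies in $[\frac12,1]$. Also $|x_0|_{\theta_0}\ge\frac12a\theta_0\sqrt d$, since $\theta_0d\ge1$. Unrolling SGD gives, for all $t\le T$,

$$|x_t|_{\theta_0}\ge\tfrac12|x_0|_{\theta_0}-\theta_0\sum_{s<t}\eta_s|c_s|_{\theta_0}\ge\tfrac14a\theta_0\sqrt d-\tfrac12\sqrt{2\theta_0d}.$$

The assumption $a\ge C\sqrt T$ ensures $a^2\theta_0\ge32$. The right side is then at least $a\theta_0\sqrt d/8$, and $f(x_t)\ge da^2\theta_0^2/128$.

*Proof of (b).* Let $b$ be the largest power of two not exceeding $T/12$. Put $m=\lfloor T/2\rfloor$ and $\beta=(\log m)/m$. Run $A_{b,3}$, then the steps $\eta_s=(1-\beta)^s$ for $0\le s<m$, and pad with null steps. By (10),

$$\mathbb Ef(x_T)=\tfrac12\sum_i\big(a^2h_iP(h_i)^2+N(h_i)\big).$$

Lemma 6 and comparison with an integral give

$$\sum_ih_iP(h_i)^2\le\frac2{b^2}\sum_i(1+b^2h_i/2)^{-2}\le\frac{4d}{b^4}.$$

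The noise gain created by the decay phase before its step $s$ is at most $\eta_sh+\beta$. This follows by induction, since for $y\in[0,1]$,

$$(1-y)^2(y+\beta)+y^2\le(1-\beta)y+\beta.$$

The decaying steps sum to at least $1/(2\beta)$, so they multiply the earlier gain by at most $e^{-h/\beta}$. Hence $N(h)\le Ce^{-h/\beta}+1/m+\beta$, and $\sum_iN(h_i)\lesssim d\beta$.

*Proof of (c).* Unit steps obey (A2) because $H\preceq I$. For them, $N\le1$ by (11), and

$$\sum_ih_i(1-h_i)^{2T}\le\frac1T\sum_ie^{-Th_i}\le\frac d{T^2}.$$

Substituting into (10) gives the claim. ∎
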